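# A Short Proof of Non-Convergence in Newcomblike Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

Bell, Linsefors, Oesterheld and Skalse (2021) studied value-based reinforcement learning in environments that react to the agent's policy. They showed that every limit policy is *ratifiable*, and that in one such environment, the Repellor Problem, softmax-like agents almost surely have no limit policy at all. We give short, self-contained proofs of both results. The main simplification concerns non-convergence. The original proof, like the classical argument for unstable equilibria, shows first that the learning process escapes from the equilibrium and then that it may never return. We replace both steps by a single Cauchy–Schwarz estimate that compares the process at two fixed times. It needs no central limit theorem, no stopping times and no rate of decay for the learning rates.

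## 1 Introduction

This paper is about learners whose rewards depend on their policy as well as on their actions. Think of a shop that promotes one of three products each day, and whose customers know how often each product is promoted. The shop estimates the profit from each promotion and favours those that look best. In doing so it changes what its customers expect, and hence the profits it is trying to estimate. Will it ever settle on a policy?

Bell et al. (2021) give an answer in two parts. First, such a learner can only settle on a policy whose actions are all optimal given that this policy is followed (their Theorem 2, supported by their Theorem 11). Second, there is an environment in which the only such policy repels the learner, so that it does not settle at all (their Theorem 6).

The second part builds on the first and is much the harder. Its proof follows the $Q$-values through epochs of doubly exponential length. It combines a martingale central limit theorem, a Chebyshev estimate and a Borel–Cantelli argument. We use the following observation instead. If a positive process tends to zero, then it is eventually below its present value. But if it has non-negative drift and enough noise, then at any given later time it has a fixed chance of being at least as high as it is now.

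**Contributions** In Sect. 2 we treat ratifiability. Deducing it from accurate $Q$-values already takes only a few lines in Bell et al., and we keep their argument. The work lies in proving that the $Q$-values are accurate, which we do directly, without the stochastic approximation lemma that they cite. In Sect. 3 we turn to the non-convergence theorem, whose new proof is our main contribution. All proofs are in the appendices, and none of them assumes a result of Bell et al.

### 1.1 Newcomblike Decision Processes

The model is that of Bell et al. A *Newcomblike decision process* (NDP) has finite sets $S$ of states and $A$ of actions, and a discount factor $\gamma\in[0,1)$. A policy $\pi$ assigns to each state a distribution $\pi(\cdot\mid s)$ over actions. An agent that takes action $a$ in state $s$ while following $\pi$ moves to a random state $s'=T(s,a,\pi)$. It receives a random reward $R(s,a,s',\pi)$, and these rewards are uniformly bounded. We call the NDP *continuous* if its transition probabilities and mean rewards are continuous in $\pi$.

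Freezing the last argument of $T$ and $R$ at $\pi$ gives an ordinary Markov decision process $N_\pi$. We write $q_\pi(a\mid s)$ for the action-value function of $\pi$ in $N_\pi$. A *bandit* NDP has one state and $\gamma=0$, so that $q_\pi$ is just the mean reward.

### 1.2 Reinforcement Learning Agents

At time $t$ the agent has a $Q$-function $Q_t$ and a policy $\pi_t$, both determined by the history. The initial function $Q_0$ is fixed. In state $s_t$ the agent draws an action $a_t$ from $\pi_t$, and then observes a reward $r_t$ and a state $s_{t+1}$. We use two properties of agents.

- The agent is *greedy in the limit* if the following holds for all $s$ and all $\delta>0$. The probability that an action $a$ drawn from $\pi_t(\cdot\mid s)$ has $Q_t(a\mid s)\le\max_bQ_t(b\mid s)-\delta$ tends to $0$.
- The agent is *accurate in the limit* if, almost surely, $\pi_t\to\pi_\infty$ implies $Q_t\to q_{\pi_\infty}$. The limit $\pi_\infty$ may be random.

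A *tabular* agent updates each state–action pair $x$ by

$$Q_{t+1}(x)=(1-\alpha_t(x))\,Q_t(x)+\alpha_t(x)\,(r_t+\gamma v_t).\tag{1}$$

The learning rate $\alpha_t(x)\in[0,1]$ is zero unless $x=(s_t,a_t)$. It is determined by the history $\mathcal G_t$ up to and including $a_t$. The term $v_t$ is a uniformly bounded, $\mathcal G_{t+1}$-measurable estimate of the value of $s_{t+1}$. The rule is *appropriate* if

$$\mathbb E\big[v_t-\max_aQ_t(a\mid s_{t+1})\,\big|\,\mathcal G_t\big]\to0\quad\text{almost surely}.$$

For $Q$-learning, this difference is identically zero.

### 1.3 Some Initial Observations

Since (1) is a convex combination, the $Q$-values of a tabular agent are uniformly bounded.

Let $\|\cdot\|$ be the maximum norm. The Bellman optimality operator of $N_\pi$ is

$$(H_\pi Q)(a\mid s)=\mathbb E\big[R(s,a,s',\pi)+\gamma\max_bQ(b\mid s')\big],\qquad s'=T(s,a,\pi).$$

It is a $\gamma$-contraction, so it has a unique fixed point $q^*$. If $\pi$ only takes actions that maximise $q^*$, then $q^*$ also solves the policy evaluation equation of $\pi$ in $N_\pi$. In that case $q^*=q_\pi$.

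We use two textbook facts about martingales (Williams, 1991, Chapters 12 and 14).

- A square-integrable martingale converges almost surely on the event that the conditional variances of its increments have a finite sum.
- *Lévy's zero–one law:* if $(\mathcal F_n)$ is a filtration and $E\in\sigma(\bigcup_n\mathcal F_n)$, then $\mathbb P(E\mid\mathcal F_n)\to\mathbb 1_E$ almost surely.

## 2 Ratifiability

A greedy agent eventually abandons any action that looks worse than another. If its estimates are correct in the limit, the actions that it keeps must therefore be the best ones.

**Definition 1.** *A policy $\pi$ is strongly ratifiable if, in every state $s$, each action with $\pi(a\mid s)>0$ maximises $q_\pi(\cdot\mid s)$.*

**Theorem 2** (Bell et al., Theorem 2). *Let an agent in an NDP be greedy and accurate in the limit. Almost surely, if its policy converges, then the limit is strongly ratifiable.*

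The proof, in Appendix A, treats each state separately. So if the hypotheses are only assumed for the states that are visited infinitely often, then the conclusion holds for those states.

The next result says that the usual tabular agents are accurate in the limit. It is proved in Appendix B.

**Theorem 3** (cf. Bell et al., Theorem 11). *In a continuous NDP, let a tabular agent be greedy in the limit and use an appropriate update rule. Suppose that $\sum_t\alpha_t(x)=\infty$ and $\sum_t\alpha_t(x)^2<\infty$ almost surely for every $x$. Then the agent is accurate in the limit.*

Bell et al. assume greediness in their Theorem 2 but do not repeat it in their Theorem 11. It is needed there too: $Q$-learning under a fixed uniform policy learns the optimal values, not the values of that policy.

## 3 Non-Convergence of Policies

Theorem 2 leaves open whether an agent actually reaches a ratifiable policy. The following example of Bell et al. shows that it may not.

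### 3.1 The Repellor Problem

**Repellor Problem** (Bell et al., 2021): This is a bandit NDP with actions $1,2,3$, counted modulo $3$. Under the policy $\pi$, action $i$ has mean reward

$$\rho_i(\pi)=\pi(i+1)+K(\pi)\,\pi(i),\qquad K(\pi)=4\cdot13^3\prod_{k=1}^3\max\{\pi(k)-\tfrac14,\,0\}.\tag{2}$$

The rewards are stochastic and take finitely many values. It is part of the problem's definition that two actions never have exactly the same $Q$-value.

Let $u$ be the uniform policy. We take "stochastic" to mean that the reward variances are bounded away from zero near $u$. This holds, for example, if the reward distributions are continuous in $\pi$ and are not point masses at $u$. The original proof also requires a lower bound on the noise (Bell et al., Equation 4). Appendix D shows that the theorem below would be false if the noise could vanish near $u$.

**Theorem 4** (Bell et al., Theorem 6). *Let a tabular agent that is greedy and accurate in the limit play the Repellor Problem, with a sequence of learning rates $\alpha_t\in[0,1]$ shared by all actions. Suppose that almost surely, whenever $i\ne j$ and both $\pi_t(i)$ and $\pi_t(j)$ have positive limits,*

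$$\frac{\pi_t(i)-\pi_t(j)}{Q_t(i)-Q_t(j)}\to\infty.\tag{3}$$

*Then $\pi_t$ converges with probability $0$.*

Condition (3) holds for a softmax agent, $\pi_t(i)\propto\exp(Q_t(i)/\beta_t)$, with temperature $\beta_t\to0$. Indeed, the ratio is then at least $\min\{\pi_t(i),\pi_t(j)\}/\beta_t$.

Bell et al. leave greediness and accuracy implicit in their statement, and use them when their proof invokes their Theorem 2. Neither can be omitted. An agent that ignores $Q_t$ and slowly approaches a deterministic policy converges and satisfies (3) vacuously. So does an $\epsilon$-Greedy agent whose learning rates are too small ever to change its favourite action. Bell et al. also assume infinite exploration, for which we have no separate need.

### 3.2 The Idea of the Proof

The only strongly ratifiable policy is $u$, so we only have to exclude $\pi_t\to u$. We follow the gap $X_t$ between the largest and the smallest $Q$-value. This gap is positive, and (3) forces it to tend to $0$ if $\pi_t\to u$.

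Near $u$, however, the most likely action earns more than the least likely one. This gives $X_t$ a non-negative drift. We show that for any two late times $n<m$, this drift and the noise keep the conditional chance of $X_m<X_n$ bounded away from $1$. Letting first $m$ and then $n$ tend to infinity rules out $X_t\to0$. Appendix C gives the complete proof.

## 4 Related Work

### 4.1 Avoiding unstable equilibria

That noise keeps a stochastic approximation from converging to an unstable equilibrium is a classical result (Pemantle, 1990). The simplest earlier argument that we know is the one-dimensional one sketched by Pemantle (2007, Theorem 2.9) for step sizes $1/n$. An exit-time estimate shows that the process may reach a distance of order $n^{-1/2}$ from the equilibrium. A second estimate shows that it may then stay away, and Lévy's law concludes. Lemma 13 of Bell et al. has the same two stages and is stated for increments of order $1/t$.

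We take the final appeal to Lévy's law from Pemantle. We take the plan of tracking differences of $Q$-values from Bell et al., who sum all three pairwise differences where we use only the largest. Our Lemma 6 differs from both in that it never shows that the process gets far from the equilibrium. There is thus no distance to choose and no return to prevent.

Raimond and Tarrès (2023, Theorem 2.2.1), extending Tarrès (2000), allow several dimensions, unbounded noise and remainder terms, with square-summable step sizes. They derive this from a continuous-time theorem. Our lemma is restricted to one dimension and bounded noise, which is all that Theorem 4 needs.

The idea that convergence to a repelling point puts an unlikely constraint on a weighted sum of the noise appears in Brandière and Duflo (1996); see Raimond and Tarrès for corrections to that paper. The tools with which we bound such a sum are standard. They are exponential moments (cf. Azuma, 1967) and the second-moment argument of Paley and Zygmund (1932).

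### 4.2 Convergence of $Q$-values

Bell et al. obtain accuracy from a lemma of Singh et al. (2000). Our proof separates the noise from the contraction and argues path by path, as Tsitsiklis (1994) does for Markov decision processes. To remove the noise we add its tail sum to the iterate, a standard device in stochastic approximation (see Kushner and Yin, 2003). A pathwise argument is convenient here because the limit policy need not be known at any finite time.

Regehr and Ayoub (2021) give another elementary treatment of $Q$-learning in Markov decision processes. Satpathy (2026) proves non-convergence in a related cyclic example, for learners that pool values across states and keep their temperature fixed.

## 5 Discussion and Further Work

Non-convergence in the Repellor Problem comes down to one drift inequality and one second-moment estimate. Of the function $K$ in (2), the proof uses only that it is continuous and non-negative, and that $K(u)>1$. The constants in the example are otherwise immaterial.

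The argument does not describe what the agent does instead of converging. Nor does it settle the conjecture of Bell et al. about Loss-Averse Rock-Paper-Scissors. There the largest gap between $Q$-values need not have non-negative drift, so Lemma 6 would have to be applied to a different quantity.

## References

K. Azuma. Weighted sums of certain dependent random variables. *Tôhoku Mathematical Journal*, 19(3):357–367, 1967.

J. Bell, L. Linsefors, C. Oesterheld and J. Skalse. Reinforcement learning in Newcomblike environments. *Advances in Neural Information Processing Systems*, 34, 2021.

O. Brandière and M. Duflo. Les algorithmes stochastiques contournent-ils les pièges? *Annales de l'IHP, Probabilités et Statistiques*, 32(3):395–427, 1996.

H. J. Kushner and G. G. Yin. *Stochastic Approximation and Recursive Algorithms and Applications*. Springer, second edition, 2003.

R. E. A. C. Paley and A. Zygmund. A note on analytic functions in the unit circle. *Proceedings of the Cambridge Philosophical Society*, 28:266–272, 1932.

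R. Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. *Annals of Probability*, 18(2):698–712, 1990.

R. Pemantle. A survey of random processes with reinforcement. *Probability Surveys*, 4:1–79, 2007.

O. Raimond and P. Tarrès. Non-convergence to unstable equilibriums for continuous-time and discrete-time stochastic processes. arXiv:2311.02978, 2023.

M. T. Regehr and A. Ayoub. An elementary proof that Q-learning converges almost surely. arXiv:2108.02827, 2021.

A. Satpathy. Coarse learning in Markov decision problems. arXiv:2612.17088, 2026.

S. Singh, T. Jaakkola, M. L. Littman and C. Szepesvári. Convergence results for single-step on-policy reinforcement-learning algorithms. *Machine Learning*, 38:287–308, 2000.

P. Tarrès. Pièges répulsifs. *Comptes Rendus de l'Académie des Sciences, Série I*, 330:125–130, 2000.

J. N. Tsitsiklis. Asynchronous stochastic approximation and Q-learning. *Machine Learning*, 16:185–202, 1994.

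D. Williams. *Probability with Martingales*. Cambridge University Press, 1991.

## A Proof of Theorem 2

We state the argument of Bell et al. as a lemma, since Appendix B uses it as well.

**Lemma 5.** *Let an agent be greedy in the limit. Almost surely, if $(\pi_t,Q_t)$ converges to some $(\pi,q)$, then $\pi$ only takes actions that maximise $q$.*

*Proof.* Fix $s$, $a$ and a rational $\delta>0$. By greediness, the non-negative variable

$$\pi_t(a\mid s)\,\mathbb 1\big[Q_t(a\mid s)\le\max_bQ_t(b\mid s)-\delta\big]$$

has expectation tending to $0$. By Fatou's lemma its lower limit is almost surely $0$. If $(\pi_t,Q_t)\to(\pi,q)$ and $q(a\mid s)<\max_bq(b\mid s)-\delta$, then this variable tends to $\pi(a\mid s)$. Hence $\pi(a\mid s)=0$. ∎

*Proof of Theorem 2.* If $\pi_t\to\pi_\infty$, then $Q_t\to q_{\pi_\infty}$ by accuracy. Apply Lemma 5. ∎

## B $Q$-value Convergence

*Proof of Theorem 3.* Write $r_t+\gamma v_t=y_t+\xi_t$, where $y_t=\mathbb E[r_t+\gamma v_t\mid\mathcal G_t]$. The $\xi_t$ are bounded martingale differences and $\sum_t\alpha_t(x)^2<\infty$. So almost surely, for every $x$, the tail sums

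$$Z_t(x)=\sum_{k\ge t}\alpha_k(x)\,\xi_k$$

exist and tend to $0$.

Fix a path, outside the exceptional null sets, on which $\pi_t\to\pi$. Let $q^*$ be the fixed point of $H_\pi$, and let $\ell=\limsup_t\|Q_t-q^*\|$, which is finite. Put $W_t=Q_t-q^*+Z_t$. The noise then cancels from (1), leaving

$$W_{t+1}(x)=(1-\alpha_t(x))\,W_t(x)+\alpha_t(x)\,\big[y_t-q^*(x)+Z_t(x)\big].$$

At the times when $x=(s_t,a_t)$, continuity and appropriateness give $y_t=(H_\pi Q_t)(x)+o(1)$. Since $H_\pi$ is a $\gamma$-contraction, the bracket then has absolute value at most $\gamma\ell+o(1)$.

Hence, for any $h>\gamma\ell$ and all large $t$,

$$|W_{t+1}(x)|-h\le(1-\alpha_t(x))\,\big(|W_t(x)|-h\big).$$

As $\sum_t\alpha_t(x)=\infty$, it follows that $\limsup_t|W_t(x)|\le h$. Since $Z_t\to0$, this gives $\ell\le\gamma\ell$, and so $Q_t\to q^*$. By Lemma 5, $\pi$ only takes actions that maximise $q^*$. Therefore $q^*=q_\pi$, as noted in Sect. 1.3. ∎

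For SARSA and Expected SARSA, $v_t$ is a sample or the mean of $Q_t(\cdot\mid s_{t+1})$ under $\pi_t$. For these rules one need not check appropriateness. The same proof applies with the maximum in $H_\pi$ replaced by the mean under $\pi$, and the fixed point is then $q_\pi$ itself.

## C Proof of Theorem 4

We write $\mathbb E_t$, $\mathbb P_t$ and $\mathrm{Var}_t$ for conditioning on the $\sigma$-field $\mathcal F_t$ of a filtration.

**Lemma 6.** *Let $X_t>0$ be $\mathcal F_t$-measurable, and let $Y_t$ be $\mathcal F_{t+1}$-measurable and uniformly bounded. Let $\alpha_t\ge0$ be constants such that*

$$X_{t+1}\ge X_t+\alpha_tY_t\quad\text{for all }t.$$

*Then the following three conditions hold together with probability $0$:*

$$X_t\to0,\qquad\mathbb E_tY_t\ge0\ \text{ for all large }t,\qquad\liminf_t\mathrm{Var}_tY_t>0.$$

*Proof.* Divide $X$ and $Y$ by a constant so that $\xi_t=Y_t-\mathbb E_tY_t$ satisfies $|\xi_t|\le\frac12$. By a countable union, it suffices to show that for fixed $N$ and $c>0$ the event

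$$E=\{X_t\to0\}\cap\{\mathbb E_tY_t\ge0\text{ and }\mathbb E_t\xi_t^2\ge3c\text{ for all }t\ge N\}$$

has probability $0$. Let $N\le n<m$ and $B=E\cap\{X_m<X_n\}$. We claim that

$$\mathbb P_n(B)\le1-\delta,\qquad\text{where }\delta=\frac{c^2}{e\,(1+c)^2}.\tag{4}$$

This implies the lemma. On $E$ we have $X_m<X_n$ for all large $m$, because $X_n>0$. So letting $m\to\infty$ in (4) gives $\mathbb P_n(E)\le1-\delta$. Letting $n\to\infty$, Lévy's law gives $\mathbb 1_E\le1-\delta$ almost surely. Thus $\mathbb P(E)=0$.

To prove (4), let all sums and products run over $n\le t<m$. If these $\alpha_t$ all vanish, then $B$ is empty. Otherwise, multiply them by a common positive constant to get weights $\lambda_t$ with $\sum\lambda_t^2=1$. For $|z|\le1$ we have $1+z+z^2/3\le e^z\le1+z+z^2$. Hence

$$\mu_t:=\mathbb E_te^{\lambda_t\xi_t}\ge1+\tfrac13\lambda_t^2\,\mathbb E_t\xi_t^2\ge1,\qquad\mathbb E_te^{2\lambda_t\xi_t}\le1+\lambda_t^2.$$

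Put $L=\prod\big(e^{\lambda_t\xi_t}/\mu_t\big)$. Conditioning one step at a time gives

$$\mathbb E_nL=1,\qquad\mathbb E_nL^2\le\prod(1+\lambda_t^2)\le e.$$

On $B$ we have $\sum\alpha_t\xi_t\le\sum\alpha_tY_t\le X_m-X_n<0$, and also $\prod\mu_t\ge\prod(1+c\lambda_t^2)\ge1+c$. So $L\le1/(1+c)$ on $B$. By Cauchy–Schwarz,

$$1=\mathbb E_n[L\mathbb 1_B]+\mathbb E_n[L\mathbb 1_{B^c}]\le\frac1{1+c}+\sqrt{e\,\mathbb P_n(B^c)},$$

which rearranges to (4). ∎

*Proof of Theorem 4.* We first show that a strongly ratifiable policy $\pi$ must equal $u$. Suppose that $\pi$ omits an action. Then $K(\pi)=0$, and there is an $i$ with $\pi(i)>0=\pi(i+1)$. So $\pi$ takes action $i$ although $\rho_i(\pi)=0<\pi(i)=\rho_{i-1}(\pi)$, a contradiction.

Thus $\pi$ takes every action, and each $\rho_i(\pi)$ equals their average $(1+K(\pi))/3$. In terms of $x_i=\pi(i)-\frac13$, this says that $x_{i+1}=-K(\pi)x_i$. Going once around the cycle gives $x_i=-K(\pi)^3x_i$. Hence $x_i=0$ for all $i$, and $\pi=u$.

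By Theorem 2, it remains to show that the event $U=\{\pi_t\to u\}$ has probability $0$. Let $\mathcal F_t$ be the history just before $a_t$ is drawn. Let $i$ and $j$ be the actions with the largest and the smallest $Q_t$-value; they depend on $t$ and are $\mathcal F_t$-measurable. Define

$$X_t=Q_t(i)-Q_t(j),\qquad Y_t=\big(\mathbb 1[a_t=i]-\mathbb 1[a_t=j]\big)\big(r_t-Q_t(a_t)\big).$$

Then $X_t>0$ because there are no ties, and $Y_t$ is uniformly bounded. By (1),

$$X_{t+1}\ge Q_{t+1}(i)-Q_{t+1}(j)=X_t+\alpha_tY_t.$$

We check that the three conditions of Lemma 6 hold almost surely on $U$.

*Convergence.* Let $d_t=\pi_t(i)-\pi_t(j)$. On $U$ we have $d_t\to0$, and (3) applies to all three pairs of actions. So $d_t/X_t\to\infty$, and therefore $X_t\to0$.

*Drift.* By (3), $\pi_t$ and $Q_t$ order the actions in the same way for all large $t$. Then $d_t>0$ is the largest difference between two action probabilities. Evaluating $\rho$ and $K$ at $\pi_t$, we get

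$$\rho_i-\rho_j=Kd_t+\pi_t(i+1)-\pi_t(j+1)\ge(K-1)\,d_t.$$

Moreover,

$$\begin{aligned}\mathbb E_tY_t&=\pi_t(i)\big(\rho_i-Q_t(i)\big)-\pi_t(j)\big(\rho_j-Q_t(j)\big)\\&=\pi_t(i)\,(\rho_i-\rho_j-X_t)+d_t\big(\rho_j-Q_t(j)\big).\end{aligned}$$

Accuracy and the continuity of $\rho$ give $\rho_j-Q_t(j)\to0$. Therefore

$$\frac{\mathbb E_tY_t}{d_t}\ge\pi_t(i)\Big(K-1-\frac{X_t}{d_t}\Big)+\rho_j-Q_t(j)\;\longrightarrow\;\frac{K(u)-1}{3}.$$

The limit is positive, since $K(u)=4\,(13/12)^3$. So $\mathbb E_tY_t\ge0$ for all large $t$.

*Noise.* By the law of total variance, conditioning on $a_t$,

$$\mathrm{Var}_tY_t\ge\pi_t(i)\,\mathrm{Var}_t(r_t\mid a_t=i).$$

On $U$ the first factor tends to $\frac13$, and the second is eventually bounded away from $0$.

Lemma 6 now gives $\mathbb P(U)=0$. ∎

The proof also covers history-dependent learning rates $\theta_t\alpha_t$, where $\theta_t$ is $\mathcal F_t$-measurable and lies between two positive constants. One applies Lemma 6 to $\theta_tY_t$.

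## D The Noise Must Not Vanish

This appendix is not used in the proofs above. It shows that in Theorem 4 it would not be enough for the reward to be non-constant at each individual policy.

Let $\rho^*$ be the common value of the $\rho_i(u)$, and let $\Delta=\rho_i(\pi)-\rho^*$. Then $\Delta$ is Lipschitz in $\pi$ and $|\Delta|\le3$. For $\pi\ne u$, let action $i$ pay $\rho^*\pm4$ with respective probabilities

$$\tfrac14\max\{\pm\Delta,0\}+\tfrac18\|\pi-u\|,$$

and $\rho^*$ otherwise. At $u$, let it pay $\rho^*\pm4$ with equal probabilities. These rewards are non-constant at every policy and have the means (2).

Take a softmax agent with $\alpha_t=(t+2)^{-2/3}$ and $\beta_t=32/\log(t+2)$. Choose its initial $Q$-values close to $\rho^*$, avoiding the countably many hyperplanes on which some history produces a tie. The agent is greedy in the limit and satisfies (3).

Its $Q$-values differ by at most $8$, so $\alpha_t\pi_t(a)\ge\frac13(t+2)^{-11/12}$ for every action $a$. The martingale $\sum_t\alpha_t(\mathbb 1[a_t=a]-\pi_t(a))$ converges, so $\sum_t\alpha_t\mathbb 1[a_t=a]=\infty$ almost surely. Thus the agent explores infinitely often, and it is accurate in the limit by Theorem 3.

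Let $D_t=\sum_a|Q_t(a)-\rho^*|$ if all rewards before time $t$ equal $\rho^*$, and let $D_t=0$ otherwise. Then

$$\mathbb ED_{t+1}\le\big(1-\tfrac13(t+2)^{-11/12}\big)\,\mathbb ED_t,\qquad\text{so}\qquad\mathbb E\sum_tD_t/\beta_t=O(D_0).$$

As long as all rewards have equalled $\rho^*$, both $\|\pi_t-u\|$ and $\mathbb P_t(r_t\ne\rho^*)$ are $O(D_t/\beta_t)$. The probability that any reward ever differs from $\rho^*$ is therefore $O(D_0)$, which is less than $1$ for small $D_0$. On the complementary event, almost surely $D_t/\beta_t\to0$ and hence $\pi_t\to u$. So this agent converges with positive probability.
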